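# Sharp sector–topology trade-off for the synchronization of Chua oscillators with monotone coupling on directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers $N$ double-scroll Chua oscillators coupled through their first state on a directed graph with a spanning tree. Each link carries its own odd nondecreasing coupling function from a sector $[k_1,k_2]$. For every fixed graph, the least $k_1$ that guarantees global exponential synchronization is shown to be of exact order $(k_2/k_1)^{r-1}$. The integer $r$ is the number of new links needed, in the worst case, to turn a spanning forest of two trees into a spanning tree. The proof reduces synchronization to a static test on the coupling network. If monotonicity is dropped, this order remains necessary even when one function serves all links, and it remains sufficient for leader–follower networks without reciprocal links. On large directed rings, time-varying gains can require exponentially stronger coupling than static monotone ones.

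## 1. Introduction

A basic question about a network of chaotic oscillators is how strong the coupling must be for the oscillators to synchronize, and how this strength depends on the graph. For linear coupling, the answer is expressed through the Laplacian spectrum (Wu and Chua, 1995; Pecora and Carroll, 1998). On directed graphs, a spanning tree is the structural requirement (Wu, 2005).

Nonlinear coupling on undirected graphs can be handled by passivity (Arcak, 2007). Recent conditions for sector-bounded links are given by Su et al. (2026). Directed graphs are harder, because the coupling need not dissipate a quadratic energy. For integrators, convergence is known under weak assumptions (Moreau, 2004; Lin et al., 2007), and contraction rates are studied by Gaubert and Qu (2013). Passivity-based sufficient conditions on digraphs are developed by Yue and Zelazo (2025). For Chua oscillators, Feketa et al. (2019) derived a sufficient condition that balances the sector $[k_1,k_2]$ against the topology, and proposed time-varying and memristive coupling as the next step. These results do not determine how much a wide sector actually costs on a given directed graph.

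In the current paper this cost is determined for static, odd, nondecreasing couplings that may differ from link to link. On every graph with a spanning tree, and up to constants independent of the sector, synchronization for all such couplings is equivalent to

$$k_1^{\,r}\gtrsim k_2^{\,r-1},$$

where $r$ is an explicit invariant of the graph (Theorem 7). Undirected graphs have $r=1$, whereas directed graphs can have $r=N-2$. The same theorem locates the critical gain within a factor $O(N^2)$, uniformly in the graph and the sector. It follows from a static test for an individual monotone coupling, which needs no upper sector or slope bound (Theorem 3). A consequence is an Aizerman-type statement: up to a factor $O(N^2)$, monotone couplings are no worse than the linear ones in the same sector (Corollary 8).

Several tools are borrowed. The matrix-forest theorem is used in the form given by Chebotarev and Agaev (2002), and reading orders of magnitude from forests goes back to Freidlin and Wentzell (1984). The velocity estimate in Lemma 2 is related to the eigenvalue bound of Dmitriev and Dynkin (1946) and to the qualitative convergence results of Angeli and Sontag (2008) and Duvall and Sontag (2024). Theorem 10 uses policy improvement (Howard, 1960).

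Section 2 defines the network. Section 3 contains the static test, the trade-off and examples. Section 4 examines what remains true for non-monotone and time-varying coupling, and Section 5 concludes.

## 2. Problem Statement

Consider $N\ge2$ Chua oscillators with states $x_i=(y_i,\zeta_i)\in\mathbb R\times\mathbb R^2$:

$$
\begin{aligned}
\dot y_i&=\alpha\big(-y_i-f(y_i)+[1\;\,0]\,\zeta_i\big)+u_i,\\
\dot\zeta_i&=A_0\zeta_i+\begin{bmatrix}1\\0\end{bmatrix}y_i,
\qquad A_0=\begin{bmatrix}-1&1\\-\beta&-\gamma\end{bmatrix}.
\end{aligned}\tag{1}
$$

Here $f(y)=by+\frac12(a-b)(|y+1|-|y-1|)$ and

$$\alpha,\beta>0,\qquad \gamma\ge0,\qquad a<-1,\qquad -\tfrac{\beta}{\beta+\gamma}<b<0 .$$

This is the usual double-scroll configuration, and it includes the parameter values of Feketa et al. (2019). Their printed formula for $f$ interchanges the two slopes. All sufficient conditions below hold for either reading.

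The graph $\Gamma$ has no loops and contains the *arc* $(i,j)$ if node $i$ receives the output of node $j$. A *link* is an unordered pair of nodes joined by at least one arc. It is *reciprocal* if both arcs are present and *one-way* otherwise. Throughout, $\Gamma$ has a spanning tree: some node, called a root of $\Gamma$, can be reached from every node along arcs.

Each link carries an odd, locally Lipschitz function $k_{ij}=k_{ji}$, and

$$u_i=F_i(y):=-\sum_{j:\,(i,j)\in\Gamma}k_{ij}(y_i-y_j).\tag{2}$$

The coupling is *monotone* if every $k_{ij}$ is nondecreasing. It lies in the *sector* $[k_1,k_2]$, where $k_1>0$, if $k_1e^2\le e\,k_{ij}(e)\le k_2e^2$ for all $e$. The sector ratio is $\rho=k_2/k_1$.

Let $E(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. The network *synchronizes* if there are $M,\nu>0$ such that every solution exists for $t\ge0$ and satisfies $E(t)\le Me^{-\nu t}E(0)$. The problem is to determine the critical gain

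$$k^*(\Gamma,\rho)=\sup\{k_1:\ \text{some monotone coupling in }[k_1,\rho k_1]\text{ fails to synchronize}\}.$$

## 3. Synchronization Conditions

Write $\operatorname{osc}y=\max_iy_i-\min_iy_i$. The matrix $A_0$ is Hurwitz. Let $G(t)$ be the upper left entry of $e^{A_0t}$, and put

$$\Lambda=\alpha\Big(\max\{|1+a|,|1+b|\}+\int_0^\infty|G(t)|\,dt\Big),\qquad \theta=-\alpha(1+a)>0 .$$

Eliminating $\zeta_i$ shows that the equilibria of the network correspond to the solutions of

$$F_i(y)+g(y_i)=0\quad(i=1,\dots,N),\qquad g(y)=-\alpha\Big(\tfrac{\beta}{\beta+\gamma}\,y+f(y)\Big).\tag{3}$$

The function $g$ is odd. There are $p>1$ and $\omega>0$ such that $g>0$ on $(0,p)$ and $g(y)=\omega(p-y)$ for $y\ge1$.

For link weights $w\ge0$, let $L(w)$ be the Laplacian, $(L(w)y)_i=\sum_{j:(i,j)\in\Gamma}w_{ij}(y_i-y_j)$. Suppose that $F$ is either a monotone coupling or $F(t,y)=-L(w(t))y$ with bounded measurable $w\ge0$. Then $F$ is unchanged when a constant is added to all coordinates, and

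$$y\le z,\quad y_i=z_i\quad\Longrightarrow\quad F_i(y)\le F_i(z).\tag{4}$$

Let $\dot y=F(y)+d$ and $\dot z=F(z)$. Applying (4) at an extremal index gives, almost everywhere,

$$\frac{d}{dt}\max_i(y_i-z_i)\le\max_id_i,\qquad \frac{d}{dt}\min_i(y_i-z_i)\ge\min_id_i.\tag{5}$$

**Lemma 1.** *Let $F$ be of either type. Suppose that all solutions of $\dot z=F(z)$, from any initial time $t$, satisfy $\operatorname{osc}z(t+T)\le\frac12\operatorname{osc}z(t)$, where $2T\Lambda<1$. Then the network synchronizes, with $M,\nu$ depending only on $T$ and the oscillator parameters.*

*Proof.* Write the first line of (1) as $\dot y=F(y)+d$. The term $d$ grows at most linearly in the state, so (5) with $z=0$ excludes finite escape. By (5),

$$\operatorname{osc}y(t)\le\tfrac12\operatorname{osc}y(t-T)+\int_{t-T}^t\operatorname{osc}d\quad(t\ge T),$$

while $\operatorname{osc}y(t)\le E(0)+\int_0^t\operatorname{osc}d$ for $t<T$.

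Take $\nu>0$ below the decay rate of $A_0$, and define $\Lambda_\nu$ as $\Lambda$ with $e^{\nu t}|G(t)|$ in place of $|G(t)|$. Fix $t_1$ and let $W=\max_{t\le t_1}e^{\nu t}\operatorname{osc}y(t)$. Variation of constants for $\zeta_i-\zeta_j$ gives $\operatorname{osc}d(t)\le e^{-\nu t}(\Lambda_\nu W+CE(0))$ for $t\le t_1$. Hence

$$W\le e^{\nu T}\Big[\big(\tfrac12+T\Lambda_\nu\big)W+(1+CT)E(0)\Big].$$

For small $\nu$ the coefficient of $W$ is below one, so $W\le C'E(0)$ independently of $t_1$. Variation of constants gives the same decay for $\zeta_i-\zeta_j$. $\square$

### 3.1 A static test for monotone coupling

Define the *static connectivity* of a monotone coupling by

$$\lambda(F)=\inf_{\operatorname{osc}y>0}\frac{\operatorname{osc}F(y)}{\operatorname{osc}y}.$$

In circuit terms, this is the least spread of coupling currents per unit spread of node voltages. Since $F_i(y)\le0$ at a maximum of $y$ and $F_i(y)\ge0$ at a minimum,

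$$\|F(y)\|_\infty\le\operatorname{osc}F(y).\tag{6}$$

A large $\lambda(F)$ forces an unsynchronized configuration to move quickly. The next lemma shows that quick motion cannot persist.

**Lemma 2.** *For a monotone coupling, every solution of $\dot z=F(z)$ satisfies*
$$\|F(z(T))\|_\infty\le \frac{2N}{T}\operatorname{osc}z(0),\qquad T>0 .$$

*Proof.* By (5), all coordinates remain in an interval of length $D=\operatorname{osc}z(0)$. Comparison of $z$ with its time shift shows that

$$m(s,t)=\max_i\big(z_i(t+s)-z_i(t)\big)$$

is nonincreasing in $t$ for each $s\ge0$. Dividing by $s$ and letting $s\to0$ shows that $\max_i\dot z_i(t)$ is nonincreasing as well.

Let $v=\max_i\dot z_i(T)$ and assume $v>0$. For $q\in(0,v)$ and $t\in[0,T]$ put

$$H(q,t)=\max_{s\ge0}\big(m(s,t)-qs\big).$$

This function is nonincreasing in $t$ and at most $D$. It is positive because $\max_i\dot z_i(t)\ge v>q$. The maximum is therefore attained at some $s>0$ and some index $i$. For $t'$ near $t$,

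$$H(q,t')\ge z_i(t+s)-z_i(t')-q(t+s-t'),$$

with equality at $t'=t$. Thus $-\partial_tH(q,t)=\dot z_i(t)-q$ at every interior point of differentiability. This number is nonnegative, so for almost every $t$,

$$-\partial_tH(q,t)\ge\delta(q,t):=\min\{\dot z_j(t)-q:\ \dot z_j(t)\ge q\}.$$

Consequently $\int_0^T\delta(q,t)\,dt\le D$.

Now fix $t$. At least one velocity $\dot z_j(t)$ is at least $v$, so the velocities cut $(0,v)$ into at most $N$ intervals. On each interval, $\delta(q,t)$ is at least the distance from $q$ to the right endpoint. By Cauchy–Schwarz, $\int_0^v\delta(q,t)\,dq\ge v^2/(2N)$.

Integrating in both orders gives $Tv^2/(2N)\le Dv$, that is, $v\le 2ND/T$. The same argument applies to the solution $-z$. $\square$

Let $g_0=\min_{[p/3,\,2p/3]}g>0$ and $c_0=3g_0/(5p)$.

**Theorem 3.** *Let the coupling be monotone.*

*(i) If $\lambda(F)>16N\Lambda$, the network synchronizes.*

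*(ii) If $\lambda(F)<c_0\,25^{2-N}$, then for some $\eta>0$ the network with coupling functions $\eta\,k_{ij}(e/\eta)$ has a nonsynchronous equilibrium.*

The rescaling in (ii) preserves both $\lambda(F)$ and the sector.

*Proof.* (i) Lemma 2 gives $\lambda(F)\operatorname{osc}z(T)\le4N\operatorname{osc}z(0)/T$. Apply Lemma 1 with $T=8N/\lambda(F)$.

(ii) By (6), there is $y$ with $R=\operatorname{osc}y>0$ and $\|F(y)\|_\infty\le c_025^{2-N}R$. Put $D_i=\max y-y_i$ and $H_i=y_i-\min y$. At most $2N-4$ of these numbers lie in $(0,R)$. Hence, for some $\delta=5^{-j}R$ with $0\le j\le2N-4$, none lies in $(\delta/5,\delta)$.

Rescale $y$ and the coupling so that $\delta=5p/3$. Then $\|F(y)\|_\infty\le c_0\delta=g_0$. Define

$$z_i^-=\max\{\tfrac{2p}3-D_i,\,-p\},\qquad z_i^+=\min\{H_i-\tfrac{2p}3,\,p\}.$$

If $D_i\le\delta/5$, then $z_i^-\in[p/3,2p/3]$, and (4) gives $F_i(z^-)\ge F_i(y)\ge-g_0$. Otherwise $z_i^-=-p$ and $F_i(z^-)\ge0$. In both cases $F_i(z^-)+g(z_i^-)\ge0$. Symmetrically, $F_i(z^+)+g(z_i^+)\le0$.

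A node with $D_i\le\delta/5$ has $H_i>\delta/5$, hence $H_i\ge\delta$ and $z_i^+=p$. Therefore $z^-<z^+$ in every coordinate. By (4), the two inequalities extend to the corresponding faces of the box $[z^-,z^+]$. The Poincaré–Miranda theorem gives a solution of (3) in this box. One of its coordinates is at least $p/3$ and another is at most $-p/3$. $\square$

Theorem 3 also covers couplings that lie in no finite sector, such as $k_1e+e^3$ or $k_1\sinh e$.

**Corollary 4.** *Let all links carry the same function $k$, with $k(e)/e\ge k_1$ nondecreasing for $e>0$. Let at most $\kappa$ arcs leave any node, and let a fixed root be reachable from every node in at most $h$ steps. Then the network synchronizes if $k_1>32N\Lambda S$, where $S=1+\kappa+\dots+\kappa^{h-1}$.*

*Proof.* The function $k$ is strictly increasing, and it is superadditive on $[0,\infty)$. Let $\varepsilon=\operatorname{osc}F(y)$ and $D_i=\max y-y_i$. For every arc $(i,j)$, (6) gives

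$$k(y_i-y_j)\le\varepsilon+(\kappa-1)k(D_i)\le k\big(\varepsilon/k_1+(\kappa-1)D_i\big).$$

Thus $D_j\le\kappa D_i+\varepsilon/k_1$. The value at the root is therefore within $S\varepsilon/k_1$ of $\max y$, and likewise of $\min y$. Hence $\lambda(F)\ge k_1/(2S)$. $\square$

### 3.2 Monotone coupling with sector condition

Let $J$ be the Jacobian of one uncoupled oscillator at the origin, and let $B=\operatorname{diag}(1,0,0)$. With $\hat G(s)=(s+\gamma)/\det(sI-A_0)$,

$$\det(sI-J+\mu B)=\det(sI-A_0)\,\big(s-\theta+\mu-\alpha\hat G(s)\big).\tag{7}$$

This is negative at $s=\mu=0$, so $J$ has a positive eigenvalue. Fix $c_1>0$ such that $J-\mu B$ has an eigenvalue with positive real part for all complex $|\mu|\le c_1$.

**Lemma 5.** *If $L(w)$ has an eigenvalue $\mu\neq0$ for which $J-\mu B$ has an eigenvalue $s$ with $\operatorname{Re}s>0$, then the coupling $F=-L(w)y$ fails to synchronize.*

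*Proof.* The network is linear while all $|y_i|\le1$. The linear system has a solution $e^{st}v\otimes\xi$, where $v$ is a nonconstant eigenvector of $L(w)$. Its real or imaginary part has unbounded error. Small multiples of that part stay in the linear region for arbitrarily long times, which contradicts $E(t)\le ME(0)$. $\square$

An *$m$-forest* is a set of $N-m$ arcs without cycles, with at most one arc leaving each node. It consists of $m$ trees, each directed towards its own root. A $1$-forest is a spanning tree. The weight of a forest is the product of its link weights.

Let $\Phi_m(w)$ be the total weight of the $m$-forests. Let $(Q_m)_{ij}$ be the total weight of those in which $i$ belongs to the tree rooted at $j$. The matrix-forest theorem (Chebotarev and Agaev, 2002) states that

$$\det(sI+L)=\sum_{m=1}^N\Phi_ms^m,\qquad\operatorname{adj}(sI+L)=\sum_{m=1}^NQ_ms^{m-1}.\tag{8}$$

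Define

$$\tau(w)=\frac{\Phi_2(w)}{\Phi_1(w)},\qquad\tau^*=\max\{\tau(w):\ 1\le w_{ij}\le\rho\text{ on all links}\}.$$

By (8), $\tau(w)$ is the sum of the reciprocals of the $N-1$ nonzero eigenvalues of $L(w)$, known as Kemeny's constant.

Finally, define the *repair number*

$$r(\Gamma)=\max_{\mathcal F}\ \min_{\mathcal T}\ |\mathcal T\setminus\mathcal F|.$$

Here $\mathcal F$ ranges over $2$-forests and $\mathcal T$ over spanning trees, and both are regarded as sets of links. Let $n_m$ denote the number of $m$-forests.

**Lemma 6.** *For positive weights, $\operatorname{osc}y\le\tau(w)\operatorname{osc}(L(w)y)$. Moreover, with $r=r(\Gamma)$,*
$$\rho^{r-1}/n_1\le\tau^*\le n_2\,\rho^{r-1}.$$

*Proof.* Comparing coefficients of $s$ in $\operatorname{adj}(sI+L)(sI+L)=\det(sI+L)I$ gives $\Phi_1I=Q_1+Q_2L$. The rows of $Q_1$ are identical and $Q_2/\Phi_2$ is row-stochastic. This proves the first claim.

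Every $2$-forest $\mathcal F$ admits a tree $\mathcal T$ with $|\mathcal T\setminus\mathcal F|\le r$, and then $|\mathcal F\setminus\mathcal T|\le r-1$. The weight of $\mathcal F$ is thus at most $\rho^{r-1}\Phi_1$. Summation gives the upper bound.

For the lower bound, take $\mathcal F$ attaining $r$. Give weight $\rho$ to its links and weight $1$ to the others. Then $\Phi_2\ge\rho^{N-2}$ and $\Phi_1\le n_1\rho^{N-1-r}$. $\square$

**Theorem 7.** *For every graph $\Gamma$ with a spanning tree and every $\rho\ge1$, the critical gain for monotone couplings satisfies*

$$\frac{c_1}{N}\,\tau^*\le k^*(\Gamma,\rho)\le16N\Lambda\,\tau^*.\tag{9}$$

*In particular,*

$$\frac{c_1}{Nn_1}\,\rho^{\,r(\Gamma)-1}\le k^*(\Gamma,\rho)\le16N\Lambda n_2\,\rho^{\,r(\Gamma)-1}.\tag{10}$$

*Proof.* For each $y$, the sector condition gives link weights $w$ in $[1,\rho]$ with $F(y)=-k_1L(w)y$. By Lemma 6, $\lambda(F)\ge k_1/\tau^*$. Theorem 3(i) gives the upper bound in (9).

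If $w$ attains $\tau^*$, then $L(w)$ has a nonzero eigenvalue of modulus at most $N/\tau^*$. By Lemma 5, the linear coupling $-k_1L(w)y$ fails whenever $k_1\le c_1\tau^*/N$. This proves (9), and (10) follows from Lemma 6. $\square$

**Corollary 8.** *If all linear couplings with link gains in $[k_1,k_2]$ synchronize, then so do all monotone couplings in the sector $[Ck_1,Ck_2]$, where $C=16\Lambda N^2/c_1$.*

*Proof.* The preceding proof gives $k_1>c_1\tau^*/N$, so $Ck_1>16N\Lambda\tau^*$. $\square$

The exponent in (10) has a physical meaning. In the worst case, strong links bind the oscillators into two groups. Joining the groups requires $r$ weak links to take the place of $r-1$ strong ones, so the effective gain between them is of order $k_1^r/k_2^{r-1}$. The critical gain is bounded in $\rho$ exactly when $r(\Gamma)=1$.

### 3.3 Examples

**Example 1.** Connected undirected graphs have $r=1$, because any link between the two trees joins them. Acyclic graphs with a spanning tree also have $r=1$: one of the two tree roots has an outgoing arc, and this arc must enter the other tree.

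**Example 2.** For $N\ge4$, take the path with arcs $(i,i-1)$, $2\le i\le N$, and add the arcs $(i,N)$, $2\le i\le N-2$. The path is the only spanning tree. The $N-3$ added arcs together with $(N-1,N-2)$ form a $2$-forest that shares one link with the path, and no $2$-forest shares fewer. Hence $r=N-2$. The added arcs raise the critical gain from order $1$ to order $\rho^{N-3}$. For $N=4$, direct enumeration gives $\tau^*=2\rho+3$.

**Example 3.** Consider the directed ring with arcs $(i,i+1)$, indices modulo $N\ge3$. With $\ell_i=1/w_{i,i+1}\le1$,

$$\tau=\frac{\sum_{i<j}\ell_i\ell_j}{\sum_i\ell_i}\le\frac{N-1}2,$$

with equality for unit weights. Thus $k_1>8\Lambda N^2$ suffices for every $\rho$.

Conversely, take the uniform linear gain $k=\theta N^2/(4\pi^2)$. The eigenvalue $\mu=k(1-e^{2\pi\mathrm i/N})$ satisfies $\operatorname{Re}\mu\to\theta/2$ and $|\mu|\to\infty$. By (7) and Rouché's theorem, $J-\mu B$ has an eigenvalue $\theta-\mu+o(1)$. Synchronization therefore fails for large $N$, although (6) gives $\lambda(F)\ge2k/N=\theta N/(2\pi^2)$. So the factor $N$ has the optimal order both in Theorem 3(i) and in the upper bound of (9).

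The factor $1/N$ in (9) has the optimal order as well. A star of followers attached to one leader has $\tau^*=N-1$, while Lemma 1 applies with $T=(\ln4)/k_1$ for every $N$.

## 4. Non-monotone and time-varying coupling

Feketa et al. (2019) use one function $k$ on all links and do not require monotonicity. The first result of this section shows that in this class, too, no condition on the graph and the sector can improve on the order in (10). This holds even if only convergence of the errors is required.

**Theorem 9.** *For every $\Gamma$ with a spanning tree there are $c,\rho_0>0$ with the following property. If $\rho\ge\rho_0$ and $k_1=c\rho^{r(\Gamma)-1}$, then some odd piecewise linear function $k$ in the sector $[k_1,\rho k_1]$, used on all links, produces a nonsynchronous equilibrium.*

*Proof. Step 1: an equilibrium for linear gains.* Take a $2$-forest $\mathcal F$ attaining $r$, and label the nodes of its two trees by $\sigma_i=\pm1$. Let $\mathcal O$ be the open box of weights that lie in $(\rho/2,\rho)$ on $\mathcal F$ and in $(1,2)$ elsewhere, with $\rho\ge4$. Put $\varepsilon=\omega/k_1$ and

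$$z(w)=p\,\varepsilon\,(\varepsilon I+L(w))^{-1}\sigma .$$

By (8), $z_i/p$ is an average, over all forests, of the label at the root of the tree containing $i$. An $m$-forest enters with $\varepsilon^m$ times its weight. Forests with the same links as $\mathcal F$ contribute the label $\sigma_i$. For $w\in\mathcal O$, the share of the other forests relative to $\mathcal F$ is:

- $O(\rho^{1-r}/\varepsilon)=O(c)$ for spanning trees;
- $O(1/\rho)$ for the other $2$-forests;
- $O((\varepsilon/\rho)^{m-2})$ for $m\ge3$, where $\varepsilon\le\omega/c$.

Choose $c$ small and then $\rho_0$ large. Since $p>1$, this gives $\sigma_iz_i>1$ for all $i$. Hence $g(z_i)=\omega(p\sigma_i-z_i)$, and $z$ is a nonconstant solution of (3) for $F(y)=-k_1L(w)y$.

*Step 2: nonzero differences.* The map $z(w)$ is rational and defined for all $w\ge0$. Let $U$ be the set of nodes from which the opposite label can be reached. No arc leaves the complement of $U$. If this complement is nonempty, it contains a root of $\Gamma$, all its nodes have the same label, and $z_i\equiv p\sigma_i$ on it.

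For $i\in U$ and $j\ne i$, the function $z_i-z_j$ does not vanish identically. If the labels differ, this is seen at $w=0$. Otherwise, take whichever of the two nodes is closer to the opposite label, and a shortest path from it to that label. This path avoids the other node. With weight $1$ on the path and $0$ elsewhere, exactly one of $z_i,z_j$ equals $p\sigma_i$.

*Step 3: equal differences.* Fix $w\in\mathcal O$ outside the zero sets of those functions $z_i-z_j$ and $(z_i-z_j)\pm(z_l-z_m)$ that do not vanish identically. Suppose that arcs $(i,j)$ and $(l,m)$ of different links satisfy $|z_i-z_j|=|z_l-z_m|\ne0$. Then $i,l\in U$, and $v^Tz\equiv0$ for $v=\mathbf e_i-\mathbf e_j\pm(\mathbf e_l-\mathbf e_m)$ with one of the two signs.

Put $\xi^T=v^T(\varepsilon I+L)^{-1}$, and differentiate $v^Tz\equiv0$ with respect to the weight of an arc $(i',j')$ with $i'\in U$. Since $z_{i'}\ne z_{j'}$, this gives $\xi_{i'}=0$ for a one-way link and $\xi_{i'}=\xi_{j'}$ for a reciprocal link. These links contribute nothing to $\xi^TL$, and all other links lie outside $U$. Hence $v=\varepsilon\xi$ on $U$.

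Suppose that $\xi_n\ne0$ for some $n\in U$. Then all paths from $n$ use reciprocal links only, stay in $U$, and preserve the value of $\xi$. Thus $U$ contains the roots of $\Gamma$, hence all nodes, and all nonzero entries of $\xi$ equal its value at a root. This contradicts $\sum_nv_n=0$.

Therefore $v=0$ on $U$. The two links are different, so $j$ and $m$ cannot both lie in $U$. If exactly one did, the entries of $v$ on $U$ would sum to $\pm1$. Hence $j,m\notin U$, and then $i=l$.

*Step 4: one function.* For each $i\in U$, replace the weights of the arcs from $i$ to the complement of $U$ by their mean. This preserves the equilibrium. Links with equal nonzero $|z_i-z_j|$ now have equal weights. Prescribe $k(0)=0$ and $k(|z_i-z_j|)=k_1w_{ij}|z_i-z_j|$. Interpolate linearly, keep $k(e)/e$ constant beyond the last point, and extend oddly. This function lies in the sector and has the same equilibrium. $\square$

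On one class of graphs the matching sufficient condition needs neither monotonicity nor time invariance. A *leader* is a node with no outgoing arc.

**Theorem 10.** *Let $\Gamma$ have a spanning tree, a leader and no reciprocal links. If $k_1>10\Lambda\tau^*$, then $u=-k_1L(w(t))y$ synchronizes for all measurable weights with values in $[1,\rho]$, with $M,\nu$ independent of $w$.*

*Proof.* Let node $1$ be the leader, and delete its row and column from $L(w)$ to obtain $L_0(w)$. This is a nonsingular M-matrix, so its inverse is nonnegative. Put $h(w)=L_0(w)^{-1}\mathbf 1$. Lemma 6, applied to the vector $(0,h)$, gives $0\le h_i\le\tau^*$.

Let $w^*$ maximize $\sum_ih_i(w)$, and let $h^*=h(w^*)$. Then $L_0(w)h^*\ge\mathbf 1$ for all admissible $w$. Indeed, the rows can be varied independently because there are no reciprocal links. Substituting a violating row into $L_0(w^*)$ would give weights $w'$ with $h(w')\ge h^*$ and $h(w')\ne h^*$.

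The vector $v=h^*+\tau^*\mathbf 1$ satisfies $\tau^*\le v_i\le2\tau^*$ and $L_0(w)v\ge v/(2\tau^*)$. For $\dot z=-k_1L(w(t))z$, comparison gives

$$|z_i(t)-z_1|\le\frac{v_i}{\tau^*}\,e^{-k_1t/(2\tau^*)}\operatorname{osc}z(0).$$

Thus $\operatorname{osc}z(t)\le4e^{-k_1t/(2\tau^*)}\operatorname{osc}z(0)$, and the same holds from any initial time. Lemma 1 applies with $T=5\tau^*/k_1$. $\square$

Along any solution, every sector-bounded coupling has the form used in Theorem 10. So does every memristive coupling with conductances in $[k_1,k_2]$. On these graphs, Theorems 9 and 10 therefore give the exact order $\rho^{r-1}$, as $\rho\to\infty$, for the class of Feketa et al. (2019) and for time-varying conductances.

On general graphs, the upper bound in (9) does not extend to time-varying gains. Exponentially slow consensus under switching is known (Olshevsky and Tsitsiklis, 2009). The next result shows a corresponding effect on a fixed ring with an arbitrarily narrow sector, where $k_1>8\Lambda N^2$ suffices for static monotone coupling.

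**Proposition 11.** *Fix $\rho>1$. For all large $N$ there are $k_1\ge\rho^{N/5}$ and periodic gains $w_i(t)\in[k_1,\rho k_1]$ such that the ring $u_i=w_i(t)(y_{i+1}-y_i)$ has a nonsynchronous periodic solution.*

*Proof.* All asymptotics refer to $N\to\infty$. Let $\eta=0.9\ln\rho$ and $A=1/\cosh(\eta N/4)$. Define

$$\varphi(s)=1-A\cosh\eta s\quad(|s|\le N/4),\qquad\varphi(s+N/2)=-\varphi(s).$$

Then $\varphi$ is $C^1$ and $|\varphi|<1$. For a speed $c>0$, set $y_i=\varphi(ct+i)$ and $\zeta_i=\zeta(ct+i)$, where

$$\zeta(s)=\int_0^\infty e^{A_0t}\begin{bmatrix}1\\0\end{bmatrix}\varphi(s-ct)\,dt .$$

This solves the second line of (1). The function $\zeta$ is uniformly bounded, so $\zeta'=O(1/c)$. Antiperiodicity then gives $\zeta=O(N/c)$.

The first line of (1) holds if $u_i=u(ct+i)$, where

$$u=c\varphi'-q,\qquad q=\theta\varphi+\alpha[1\;\,0]\zeta .$$

Let $\bar c=\theta/(A\eta\sinh(\eta/2))$. For $c\in[\bar c/2,2\bar c]$, the value $u(-\tfrac12)=\theta c/\bar c-\theta+o(1)$ is continuous in $c$. Choose $c$ in this interval so that $u(-\tfrac12)=0$.

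It remains to bound the $N/2$-periodic gain $w=u/\Delta$, where $\Delta(s)=\varphi(s+1)-\varphi(s)$. Put $\bar w=c\eta/(2\sinh(\eta/2))$, which is of order $e^{\eta N/4}$.

For $|s|\le N/4-1$, write $v=s+\frac12$. Then $\Delta=-2A\sinh(\eta/2)\sinh\eta v$, and

$$\frac{c\big(\varphi'(s)-\varphi'(-\frac12)\big)}{\Delta(s)}=\bar w\,\frac{\cosh(\eta(v-1)/2)}{\cosh(\eta v/2)}\in\big[\bar we^{-\eta/2},\,\bar we^{\eta/2}\big].$$

Since $q'=O(A\cosh\eta v)$, the remaining term $(q(s)-q(-\frac12))/\Delta(s)$ is $O(1)$. The singularity at $v=0$ is removable.

Within distance $2$ of $s_0=\pm N/4$, the derivative $\varphi'$ has constant sign and modulus $\eta e^{-\eta|s-s_0|}(1+o(1))$. For $|s-s_0|\le1$, the ratio $\Delta(s)/\varphi'(s)$ therefore lies between $(1-e^{-\eta})/\eta$ and $(e^\eta-1)/\eta$, up to $o(1)$. Also $q/\Delta=O(1)$ there.

Hence $e^{-\eta/2}-o(1)\le w/\bar w\le e^{\eta/2}+o(1)$ everywhere. Since $e^\eta<\rho$ and $\eta/4>(\ln\rho)/5$, the choice $k_1=\bar w/\sqrt\rho$ and $w_i(t)=w(ct+i)$ has the required properties. $\square$

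## 5. Conclusion and Outlook

For static monotone coupling with link-dependent functions, the dependence of the critical gain on the sector ratio has been determined, up to constants, on every directed graph with a spanning tree. It is governed by a single integer, the repair number. The constants have not been optimized, and passivity arguments can give smaller numerical thresholds on undirected graphs.

Two cases are not settled. For static non-monotone coupling on general graphs, the order $\rho^{r-1}$ has been proved necessary but not sufficient. For time-varying coupling on general graphs, Proposition 11 shows that the forest ratio $\tau^*$ can underestimate the required gain by a factor exponential in $N$. A sharp theory of directed memristive networks will therefore need either another graph invariant or specific information about the memristor dynamics.
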